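# Sharp Bounds for the False Discovery Proportion Under Unknown Covariance Dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** When test statistics are correlated, the realized false discovery proportion (FDP) can be much larger than the estimate that ignores the correlation. We ask how much larger. By Markov's inequality, the FDP exceeds $y$ times this estimate with probability at most $1/y$. For jointly normal statistics and a vanishing threshold, we show that the exact asymptotic worst case is $1-\Phi(\sqrt{2\log y})$, provided that no null statistic has a large group of near duplicates. At 95% confidence, the required inflation factor falls from 20 to 3.87. The covariance matrix may be unknown and singular, with any number of strong factors. The bound is attained by the sample correlation matrix of independent covariates. It follows from two structural results: dependence acts on all thresholds of the same order through one random multiplier, and every nonzero limit of this multiplier is distributed as the exponential of a convex function of a normal variable. As an application, the step-down Benjamini–Hochberg procedure asymptotically controls the false discovery rate and the median FDP in sparse problems where its power does not vanish.

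## 1 Introduction

Large-scale studies in genetics, imaging and finance end with a list of discoveries. The fraction of the list that is false is the false discovery proportion (FDP), and its expectation is the false discovery rate (FDR) of Benjamini & Hochberg (1995). Consider statistics
$$(Z_1,\dots,Z_p)^T\sim N\big((\mu_1,\dots,\mu_p)^T,\Sigma\big),$$
where $\Sigma=(\rho_{ij})$ is a correlation matrix. We test $H_{0i}:\mu_i=0$ with $P_i=2\bar\Phi(|Z_i|)$, where $\bar\Phi=1-\Phi$. There are $p_0$ true nulls and $p_1=p-p_0$ false nulls. Let $R(t)$ count the $P$-values not exceeding $t$, and let $V(t)$ count the true nulls among them. The realized FDP and the simplest estimate of Storey (2002) are
$$\mathrm{FDP}(t)=\frac{V(t)}{R(t)\vee1},\qquad \widehat{\mathrm{FDP}}(t)=\frac{pt}{R(t)\vee1}.$$

Research on dependence has mainly followed two routes. The first finds conditions under which it can be ignored (Storey, Taylor & Siegmund 2004). For small thresholds these conditions are severe. Liu & Shao (2014), for example, require correlations below $(\log p)^{-2-\epsilon}$ outside small neighborhoods. The second route models the dependence (Efron 2007; Delattre & Roquain 2015). In particular, Fan, Han & Gu (2012) use a known $\Sigma$ to express the FDP through realized principal factors, and Fan & Han (2017) allow $\Sigma$ to be estimated.

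When neither route is available, the standard guarantee is
$$P\big\{\mathrm{FDP}(t)>y\,\widehat{\mathrm{FDP}}(t)\big\}\le 1/y .\tag{1}$$
This is Markov's inequality for $V(t)$, which is sharp when only the marginal distributions are specified (Lehmann & Romano 2005).

Fan, Han & Gu (2012) describe the law of the FDP one covariance matrix at a time. We ask which matrix is the worst, and how bad it is. Large blocks of identical statistics nearly attain (1) for large $y$. Once such blocks are excluded, we show that the worst case for small thresholds is exactly
$$\bar\Phi\big(\sqrt{2\log y}\big).$$
It occurs in the regression setting that motivated their work. We know of no earlier sharp bound over a class that permits general strong correlation.

Section 2 presents the extremal example. Section 3 gives the main results and compares them with earlier work. Section 4 treats data-driven thresholds, and Section 5 discusses what remains open. The proofs are in the Appendix.

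## 2 Motivation of the Study

If $p_1=o(p)$ and $t$ is fixed, the expected number $p_0t$ of false discoveries swamps the number of true ones. A threshold of order $p_1/p$ balances the two. We therefore let $t$, $\mu$ and $\Sigma$ depend on $p$, and assume

**(C1)** $t\to0$ and $p_0t\to\infty$ as $p\to\infty$.

Write $z(t)=\bar\Phi^{-1}(t/2)$ for the critical value, and define the *multiplier*
$$M(t)=\frac{V(t)}{p_0t}.$$
It has mean one, and
$$\mathrm{FDP}(t)=\frac{p_0}{p}\,M(t)\,\widehat{\mathrm{FDP}}(t).\tag{2}$$
Under independence, $M(t)\to1$ in probability. Throughout, $\xi$ denotes a standard normal variable.

In the association studies considered by Fan, Han & Gu (2012), one response is regressed marginally on each of $p$ covariates, using $n$ individuals. Given the covariates, $\Sigma$ is their sample correlation matrix. Even independent covariates then produce a nondegenerate multiplier.

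**Proposition 1.** *Assume (C1), fix $\theta>0$, and let $n\sim z(t)^4/(2\theta^2)$. Let $S$ be the sample correlation matrix of $n$ independent $N(0,I_p)$ vectors. Take $\Sigma=(1-s)S+sI_p$, where $s=0$ or $s=1/z(t)$. Then the conditional law of $M(t)$ given $S$ converges weakly, in probability, to the law of*
$$\exp(\theta\xi-\theta^2/2).$$
*Moreover, $\max_i\#\{j:|\rho_{ij}|>1/2\}=o_P(p_0t)$, where $i$ and $j$ range over the true nulls.*

As an illustration, take $n=100$, $p_0=1990$ and $t=0.001$, and put $\theta^2=z(t)^4/\{2(n-1)\}$. A Poisson count with this lognormal multiplier has variance
$$p_0t+(p_0t)^2(e^{\theta^2}-1)\approx5.19 .$$
Table 3 of Fan, Han & Gu (2012) reports 5.25 for their nearly independent design, against about 2 for independent tests. This is the mildest of their six designs in terms of variance. Nevertheless, lognormal multipliers turn out to have the largest possible upper quantiles.

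## 3 Bounding False Discovery Proportion

We impose one of two conditions. Both concern only the true nulls.

**(C2)** For some fixed $\delta\in(0,1)$,
$$d_p:=\max_{i\text{ true null}}\#\{j\text{ true null}:|\rho_{ij}|>1-\delta\}=o(p_0t).$$

**(C2′)** The smallest eigenvalue $\lambda_{\min}$ of the correlation matrix of the true nulls satisfies $\lambda_{\min}\log(1/t)\to\infty$.

Condition (C2) says that no group of near duplicates is comparable in size to the expected number of false discoveries. Under (C1), it holds whenever all off-diagonal correlations are at most $0.99$ in absolute value. It therefore holds for every design after highly correlated covariates have been pruned. Neither condition restricts the signals or their correlations with the nulls.

### 3.1 Approximation by a Single Multiplier

The multiplier need not concentrate. It is, however, almost the same random variable at all thresholds of the same order.

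**Theorem 1.** *Assume (C1), and either (C2) or (C2′). For every fixed $D>1$,*
$$E\sup_{1/D\le c\le D}\big|M(ct)-M(t)\big|\longrightarrow0 .$$

On this scale, the null $P$-values are uniformly spread, and dependence changes only their intensity. The proof applies principal factor approximation to the random submatrix of $\Sigma$ indexed by statistics near or beyond the critical value. A bounded number of factors suffices for that submatrix, even though $t\to0$.

### 3.2 Law of the Multiplier

Since $EM(t)=1$, the multipliers are tight. The next result restricts their possible limits.

**Theorem 2.** *Under the conditions of Theorem 1, suppose that $M(t)$ converges in distribution to $M$ along a subsequence. Then either $M=0$ almost surely, or*
$$M\overset{d}{=}e^{f(\xi)}$$
*for a nondecreasing convex function $f:\mathbb R\to\mathbb R$ with $Ee^{f(\xi)}\le1$.*

In particular, $P(M=0)$ is zero or one. In the former case $M$ has all negative moments, because $f$ lies above a linear function.

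**Example 1: [Equal Correlation]** For the true nulls, let $Z_i=\sqrt\rho\,W+\sqrt{1-\rho}\,\varepsilon_i$, with independent standard normal $W$ and $\varepsilon_i$. Conditioning on $W$ and using Mills' ratio shows that if $\rho z(t)^2\to\theta^2$, then
$$M=e^{-\theta^2/2}\cosh(\theta W).$$
If $\rho\in(0,1)$ is fixed, then $M=0$, and the mean of $M(t)$ is carried by events of vanishing probability. Thus both alternatives in Theorem 2 occur.

### 3.3 Least Favorable Dependence

**Theorem 3.** *Fix $y>1$.*

*(a) Under the conditions of Theorem 1,*
$$\limsup_{p\to\infty}P\{V(t)\ge y\,p_0t\}\le\bar\Phi\big(\sqrt{2\log y}\big).\tag{3}$$

*(b) For every sequence $(p_0,t)$ satisfying (C1), there are correlation matrices satisfying both (C2) and (C2′) for which the probability converges to the right side of (3).*

*(c) The only limit in Theorem 2 with $P(M\ge y)=\bar\Phi(\sqrt{2\log y})$ is the lognormal law of Proposition 1 with $\theta=\sqrt{2\log y}$.*

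For $\alpha<1/2$, put
$$y_\alpha=\exp\big\{\bar\Phi^{-1}(\alpha)^2/2\big\}.$$
By (2), $y_\alpha\widehat{\mathrm{FDP}}(t)$ is an asymptotic $1-\alpha$ upper confidence bound for the realized FDP. Computing it requires no estimate of $\Sigma$. When $p_0/p\to1$, no smaller constant is valid throughout the class. Letting $y\downarrow1$ in (3) also shows that the median of $M(t)$ is at most $1+o(1)$.

Some restriction on near duplicates is necessary.

**Example 2: [Duplicated Statistics]** Divide the true nulls into independent blocks of $\lceil yp_0t\rceil$ identical statistics, with at most one smaller block. Then $M(t)$ converges in distribution to $y$ times a Poisson variable of mean $1/y$, and
$$P(M\ge y)=1-e^{-1/y}.$$
For every $y>0$, this limit violates the conclusion of Theorem 2. Hence $o(p_0t)$ in (C2) cannot be replaced by a small constant times $p_0t$.

Now replace each copy of a block variable $W$ by $Z_i=\sqrt{1-s}\,W+\sqrt s\,\varepsilon_i$, with $s=\kappa/z^2$ and $z=z(t)$. Given $|W|\ge z$, the variable $z(|Z_i|-z)$ converges in distribution to $\mathcal E+\sqrt\kappa\,\xi-\kappa/2$, where $\mathcal E$ is standard exponential and independent of $\xi$. This limit is negative with probability tending to zero as $\kappa\downarrow0$. Since $W$ and $Z_i$ have the same law, the limiting mean absolute change in $M(t)$ also tends to zero. Thus (3) still fails for small fixed $\kappa$, and the order $1/\log(1/t)$ in (C2′) is sharp.

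Table 1 compares the resulting inflation factors.

**Table 1.** Inflation factors for an upper confidence bound of level $1-\alpha$.

| $\alpha$ | 0.25 | 0.10 | 0.05 | 0.01 |
|---|---|---|---|---|
| Markov's inequality, $1/\alpha$ | 4 | 10 | 20 | 100 |
| Lower bound with duplicates, $-1/\log(1-\alpha)$ | 3.48 | 9.49 | 19.50 | 99.50 |
| Exact value under (C2) or (C2′), $y_\alpha$ | 1.26 | 2.27 | 3.87 | 14.97 |

### 3.4 Relation with Other Results

The closest inequality is due to Gozlan, Madiman, Roberto & Samson (2017). They proved that a log-convex function of a Gaussian vector, normalized to have mean one, exceeds $y$ with probability at most $\bar\Phi(\sqrt{2\log y})$. Our passage from Ehrhard's inequality to (3) follows their argument. Their theorem does not apply to $V(t)$, which is a sum of indicators, and Example 2 shows that its conclusion can fail for such sums. The new steps are Theorem 1 and its use to approximate the level sets of $\log M(t)$ by a convex family of sets.

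If $\Sigma-\delta I_p$ is positive semidefinite, one can average $M(t)$ over an independent noise component of variance $\delta$. The results of Eldan & Lee (2018) and Lehec (2016) bound the tail of this average by $C_\delta/(y\sqrt{\log y})$. Theorem 3 gives the exact asymptotic bound at every $y$ and also covers singular matrices.

The scales $\rho\asymp1/\log(1/t)$ and $1-\rho\asymp1/\log(1/t)$ in our examples are classical in extreme value theory (Mittal & Ylvisaker 1975; Hüsler & Reiss 1989). The device of splitting off a small independent copy of a Gaussian field was used by Biskup & Louidor (2016) for the discrete Gaussian free field.

Efron (2007) models $M(t)$ as an affine function of a normal dispersion variable. For small $t$, this corresponds to the linearization $1+\theta\xi$ of the law in Proposition 1. The negative binomial approximation of Schwartzman & Lin (2011) corresponds to a gamma multiplier. By Theorem 2, neither a nondegenerate normal law nor a gamma law can be an exact limit under our conditions.

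## 4 Approximate Control of FDR and FDP

Theorem 1 allows the threshold to be chosen from the data in any manner, provided that its order of magnitude is deterministic.

**Theorem 4.** *Under the conditions of Theorem 1, let $\hat t$ be a random threshold with $\log(\hat t/t)=O_P(1)$. Then, for every $y>1$,*
$$\limsup_{p\to\infty}P\big\{\mathrm{FDP}(\hat t)>y\,\widehat{\mathrm{FDP}}(\hat t)\big\}\le\bar\Phi\big(\sqrt{2\log y}\big).$$
*If also $\widehat{\mathrm{FDP}}(\hat t)\le q$, then $\limsup_{p\to\infty}E\,\mathrm{FDP}(\hat t)\le q$.*

Fix $q\in(0,1)$, and let $P_{(1)}\le\dots\le P_{(p)}$ be the ordered $P$-values. The step-up Benjamini–Hochberg procedure makes $R=\max\{j:P_{(j)}\le qj/p\}$ rejections. Its step-down version makes
$$R=\max\{j:P_{(i)}\le qi/p\text{ for all }i\le j\}$$
rejections. In both cases $\max\emptyset=0$, and the threshold is $\hat t=qR/p$.

**Theorem 5.** *Suppose that $p_1\to\infty$ and $p_1/p\to0$, and that (C2) or (C2′) holds with $t=p_1/p$. Assume $p_1/R=O_P(1)$. For the step-up procedure, assume also $R/p_1=O_P(1)$. Then*
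$$\limsup_{p\to\infty}\mathrm{FDR}\le q,\qquad \limsup_{p\to\infty}P(\mathrm{FDP}>yq)\le\bar\Phi\big(\sqrt{2\log y}\big)\quad\text{for all }y>1 .$$
*For each $y\in(1,1/q)$, the step-down procedure attains the second bound for some sequence $(\mu,\Sigma)$ satisfying these assumptions.*

The assumption $p_1/R=O_P(1)$ holds whenever the realized power stays away from zero in probability. For instance, it suffices that $|\mu_i|-\sqrt{2\log p}\to\infty$ uniformly over a fixed positive fraction of the signals. Markov's inequality then shows that, with probability tending to one, most of their $P$-values are below $q/p$.

The extra assumption for the step-up procedure is a real restriction. Under a strong common factor, that procedure can reject a fixed fraction of all hypotheses with nonvanishing probability.

By Theorem 5, the step-down procedure at level $q=\gamma/y_\alpha$ gives $P(\mathrm{FDP}>\gamma)\le\alpha+o(1)$. For $1\ll j\ll p$, the critical values of Lehmann & Romano (2005) correspond to $q=\alpha\gamma$. At $\alpha=0.05$, the new critical values are about five times larger.

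The FDR conclusion is false for general Gaussian problems. Dobriban (2026) gave a counterexample for two-sided tests. Lei (2026) showed that the worst-case FDR of the step-up procedure is at least of order $q\sqrt{\log(1/q)}$, and Wei (2026) proved an upper bound of order $q\log(1/q)$. Theorem 5 identifies a sparse regime in which the nominal level is recovered without any decay of the correlations.

## 5 Discussion

For small thresholds and in the absence of large groups of near duplicates, Gaussian dependence affects the FDP through one multiplier. We have found the exact upper envelope of its tail probabilities. The results and proofs carry over to one-sided tests, with $Z_i$ in place of $|Z_i|$.

These statements are asymptotic, and convergence can be slow. Consider one-sided tests under equal correlation, with $t=0.001$ and $p_0\to\infty$. The largest 95% quantile of $M(t)$ over $\rho$ is
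$$t^{-1}\bar\Phi\Big(\sqrt{\bar\Phi^{-1}(t)^2-\bar\Phi^{-1}(0.05)^2}\Big)\approx4.45,$$
compared with the limiting value 3.87. A useful finite-sample correction remains to be found.

We also do not know whether $\delta$ in (C2) may shrink subject only to $\delta\log(1/t)\to\infty$. Finally, Theorem 2 gives a necessary condition on limit laws, and we have not determined which convex functions occur.

## 6 Appendix

We use two published inequalities.

- **Gebelein (1941).** If $(X,Y)$ is bivariate normal, then $|\mathrm{Corr}(g(X),h(Y))|\le|\mathrm{Corr}(X,Y)|$ whenever $g(X)$ and $h(Y)$ have finite positive variances.
- **Ehrhard (1983).** For standard Gaussian measure $\nu$, closed convex sets $A,B$ with measures in $(0,1)$, and $w\in(0,1)$,
$$\Phi^{-1}\{\nu(wA+(1-w)B)\}\ge w\Phi^{-1}\{\nu(A)\}+(1-w)\Phi^{-1}\{\nu(B)\}.$$

We write $\phi$ for the standard normal density and use $x\le\phi(x)/\bar\Phi(x)\le x+1/x$ for $x>0$.

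The first lemma shows that a conditional variance much larger than $z(t)^{-2}$ makes a small $P$-value locally uniform.

**Lemma 1.** *Let $Z\sim N(0,1)$, let $\mathcal F$ be a $\sigma$-field, and let $G\in\mathcal F$. Suppose that on $G$, the conditional law of $Z$ given $\mathcal F$ is normal with variance at least a constant $v>0$. Put*
$$H(t)=t^{-1}I_G\,P\{|Z|\ge z(t)\mid\mathcal F\}.$$
*Then, for $c,t\in(0,1)$,*
$$E|H(t)-H(ct)|\le\frac{2\log(1/c)}{z(t)\sqrt v}.$$

**Proof.** On $G$, let $h(x)$ be the conditional density of $Z$ divided by $\phi(x)$. Off $G$, set $h=0$. Since $Z$ is standard normal, $Eh(x)\le1$ for almost every $x$, and hence for every $x$ by Fatou's lemma.

On $G$, the function $\log h$ is quadratic, with second derivative at least $-1/v$. Therefore
$$\frac{h(x+\sqrt v)+h(x-\sqrt v)}2\ge e^{-1/2}h(x)\cosh\Big(\sqrt v\,\frac{h'(x)}{h(x)}\Big)\ge e^{-1/2}\sqrt v\,|h'(x)| .$$
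Taking expectations gives $E|h'(x)|\le2/\sqrt v$. A change of variables gives
$$H(t)=\frac12\int_0^1\big\{h(z(tu))+h(-z(tu))\big\}\,du .$$
Since $-(\log\bar\Phi)'(x)\ge x$, we have $0\le z(ctu)-z(tu)\le\log(1/c)/z(t)$. Integrating the bound on $E|h'|$ completes the proof. ∎

The second lemma is a finite-sample form of the principal factor approximation of Fan, Han & Gu (2012). We add a bound on the number of small residual variances.

**Lemma 2.** *Let $Y\sim N(0,\Gamma)$, where $\Gamma$ is an $m\times m$ correlation matrix with at most $d$ entries exceeding $1-\delta$ in each row. Write $Y_i=b_i^TW+K_i$, where $W$ consists of the first $\min(k,\operatorname{rank}\Gamma)$ standardized principal components. Let $I=\{i:\mathrm{Var}(K_i)\ge\delta/4\}$. Then:*

*(a) $m-|I|\le Qd$, where $Q$ depends only on $k$ and $\delta$;*

*(b) for any measurable functions $g_i$ with values in $[0,1]$,*
$$\mathrm{Var}\Big\{\sum_{i\in I}g_i(K_i)\Big\}\le\frac{m^2}{\delta\sqrt k}.$$

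**Proof.** Partition the unit ball of $\mathbb R^k$ into $Q$ sets of diameter at most $\sqrt\delta$. Each $b_i$, padded with zeros if necessary, lies in this ball. If $i,j\notin I$ and $b_i,b_j$ lie in the same set, then
$$2-2\Gamma_{ij}=\|b_i-b_j\|^2+\mathrm{Var}(K_i-K_j)<2\delta .$$
Each set therefore accounts for at most $d$ indices outside $I$. This proves (a).

The covariance matrix $A=(a_{ij})$ of $K$ has trace at most $m$ and largest eigenvalue at most $m/k$. Hence
$$\sum_{i,j}|a_{ij}|\le m\|A\|_F\le m^2/\sqrt k .$$
For $i,j\in I$, Gebelein's inequality gives
$$|\mathrm{Cov}(g_i(K_i),g_j(K_j))|\le\tfrac14|\mathrm{Corr}(K_i,K_j)|\le|a_{ij}|/\delta .$$
Summing proves (b). ∎

In the remaining proofs, $z=z(t)$, and the statistics $Z_i$ are those of the true nulls.

**Proof of Proposition 1:** Put $N=n-1$. The centered and normalized covariates can be represented as independent uniform points $u_i$ on the unit sphere of $\mathbb R^N$, with $S_{ij}=u_i^Tu_j$. Write
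$$X_i=u_i^Tg,\qquad Z_i=\sqrt{1-s}\,X_i+\sqrt s\,\varepsilon_i,$$
where $g\sim N(0,I_N)$, the $\varepsilon_i$ are standard normal, and all these variables are independent of each other and of the $u_i$. Expectations below include the randomness of the $u_i$. Given $g$, the $Z_i$ are independent, so
$$E\big|M(t)-E\{M(t)\mid g\}\big|\le(p_0t)^{-1/2}.\tag{4}$$

Let $U=\|g\|^2=N+\sqrt{2N}\,\xi_p$, so that $\xi_p$ converges in distribution to $\xi$. The conditional density of $X_i$ given $g$, divided by $\phi$, is
$$h(x,g)=\frac{\Gamma(N/2)}{\Gamma((N-1)/2)\sqrt{\pi U}}\,\frac{(1-x^2/U)_+^{(N-3)/2}}{\phi(x)} .$$
If $|x|/z\to1$ and $\xi_p$ stays bounded, Stirling's formula and a Taylor expansion give
$$\log h(x,g)=\frac{x^2}2\Big(1-\frac NU\Big)-\frac{Nx^4}{4U^2}+o(1)=\theta\xi_p-\frac{\theta^2}2+o(1).\tag{5}$$

Let $X^*$ be independent of $g$, with the law of $X_i$ given $|Z_i|\ge z$. Then
$$E\{M(t)\mid g\}=E\{h(X^*,g)\mid g\}.$$
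Since $X_i\mid Z_i\sim N(\sqrt{1-s}\,Z_i,s)$, we have $|X^*|/z\to1$ in probability.

Put $B_p=\exp(\theta\xi_p-\theta^2/2)$. By (5), $h(X^*,g)-B_p\to0$ in probability. Both variables are nonnegative and converge in distribution to a variable of mean one. Also $Eh(X^*,g)=1$, and $EB_p\to1$ by the chi-square moment generating function. Both sequences are therefore uniformly integrable. With (4), this gives $E|M(t)-B_p|\to0$. Since $B_p$ is independent of $S$, the first assertion follows from Markov's inequality.

For the second assertion, the spherical cap bound gives
$$P(|u_i^Tu_j|>1/2)\le2e^{-N/8}\le t^3$$
for $i\ne j$ and large $p$, because $N$ is of order $\log^2(1/t)$. Given $u_i$, these events are independent over $j$. Fix $\epsilon>0$ and put $r=\lceil\epsilon p_0t\rceil$. For large $p$, the probability that some $i$ has at least $r$ such neighbors is at most
$$p_0(ep_0t^3/r)^r\le p_0t^r\le(r/\epsilon)\,2^{1-r}\longrightarrow0 .\qquad∎$$

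**Proof of Theorem 1:** We first show that, for fixed $c\in(0,1)$,
$$E|M(ct)-M(t)|\longrightarrow0 .\tag{6}$$

Under (C2′), write $Z=\eta+\sqrt{\lambda_{\min}}\,\varepsilon$, where $\varepsilon\sim N(0,I_{p_0})$ is independent of the Gaussian vector $\eta$. Conditional independence gives
$$E|V(t')-E\{V(t')\mid\eta\}|\le\sqrt{p_0t'}$$
for every $t'$. Lemma 1 with $\mathcal F=\sigma(\eta)$ and $v=\lambda_{\min}$ now proves (6).

Assume (C2). Fix constants $B,C>0$ and an integer $k\ge1$. Put $s=C/z^2$, and take $p$ large enough that $z^2>\max(B,C)$. Represent the null vector as
$$Z=\sqrt{1-s}\,X+\sqrt s\,Y,$$
where $X$ and $Y$ are independent, each with the same law as $Z$.

*Step 1: Localization.* Let
$$J=\{i:\sqrt{1-s}\,|X_i|>z-B/z\}.$$
Then
$$E|J|\le2p_0\bar\Phi(z-B/z)=\{e^B+o(1)\}\,p_0t .\tag{7}$$
If $i\notin J$ and $|Z_i|\ge z$, then $|Y_i|\ge B/\sqrt C$. We have $Y_i\mid Z_i\sim N(\sqrt s\,Z_i,1-s)$ and $E(Z_i^2\mid|Z_i|\ge z)\le z^2+2$. Hence $E(Y_i^2\mid|Z_i|\ge z)\le C+2$, and Markov's inequality gives
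$$E\,\#\{i\notin J:P_i\le t\}\le\frac{C(C+2)}{B^2}\,p_0t .\tag{8}$$

*Step 2: Principal factors on $J$.* Given $X$, the set $J$ is fixed and the law of $Y$ is unchanged. Apply Lemma 2 to $(Y_i)_{i\in J}$ with $d=d_p$. This gives factors $W$ and a set $I\subset J$ that depends only on $X$. Put $\mathcal F=\sigma(X,W)$ and
$$\widetilde V(t')=\sum_{i\in I}P(P_i\le t'\mid\mathcal F).$$
Given $X$, the residuals are independent of $W$. By Lemma 2(b), the number of rejections in $I$ therefore has conditional standard deviation at most $|J|\delta^{-1/2}k^{-1/4}$ given $\mathcal F$. Combining this with Lemma 2(a), (7) and (8), we obtain, for $t'\le t$,
$$\frac{E|V(t')-\widetilde V(t')|}{p_0t}\le\frac{C(C+2)}{B^2}+\frac{Qd_p}{p_0t}+\frac{e^B+o(1)}{\delta^{1/2}k^{1/4}} .\tag{9}$$
The middle term tends to zero by (C2).

*Step 3: Comparing thresholds.* On the $\mathcal F$-measurable event $\{i\in I\}$, the conditional law of $Z_i$ is normal with variance at least $s\delta/4$. Applying Lemma 1 and averaging over $i$ gives
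$$E\left|\frac{\widetilde V(t)}{p_0t}-\frac{\widetilde V(ct)}{cp_0t}\right|\le\frac{4\log(1/c)}{\sqrt{C\delta}} .$$
Together with (9), this yields
$$\limsup_{p\to\infty}E|M(ct)-M(t)|\le\frac{4\log(1/c)}{\sqrt{C\delta}}+\frac2c\left\{\frac{C(C+2)}{B^2}+\frac{e^B}{\delta^{1/2}k^{1/4}}\right\}.$$
Let $k\to\infty$, then $B\to\infty$, and then $C\to\infty$. This proves (6).

The assumptions are unchanged when $t$ is multiplied by a constant, so (6) holds for every $c>0$. To obtain uniformity, cover $[1/D,D]$ by a finite grid $c_j=(1+\epsilon)^j$. For $c_j\le c\le c_{j+1}$, monotonicity of $V$ gives
$$(1+\epsilon)^{-1}M(c_jt)\le M(ct)\le(1+\epsilon)M(c_{j+1}t).$$
The supremum in the theorem is thus at most
$$\epsilon M(t)+(1+\epsilon)\sum_j|M(c_jt)-M(t)| .$$
The expectation of this bound tends to $\epsilon$, which is arbitrary. ∎

**Proof of Theorem 2:** Write the null statistics as linear functions of a standard Gaussian vector $g$, and define
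$$T_p(g,a)=\frac z{p_0t}\sum_i\big(|Z_i|-z-a/z\big)_+ .$$
This function is jointly convex in $(g,a)$. Put $c_p(b)=\bar\Phi(z+b/z)/\bar\Phi(z)$. For $a>-z^2$,
$$T_p(g,a)=\int_a^\infty c_p(b)\,M\{c_p(b)t\}\,db .$$
We have $c_p(b)\to e^{-b}$ locally uniformly, and $c_p(b)\le e^{-b}$ for $b\ge0$. By Theorem 1,
$$E\big|c_p(b)M\{c_p(b)t\}-e^{-b}M(t)\big|\longrightarrow0$$
for each $b$. This expectation is at most $c_p(b)+e^{-b}$, so dominated convergence gives, for each fixed $a$,
$$E\big|T_p(g,a)-e^{-a}M(t)\big|\longrightarrow0 .\tag{10}$$

For $a>-z^2$, the sets $\mathcal C_a=\{g:T_p(g,a)\le1\}$ are closed and convex, with probabilities in $(0,1)$. Joint convexity gives
$$w\mathcal C_a+(1-w)\mathcal C_b\subset\mathcal C_{wa+(1-w)b}.$$
By Ehrhard's inequality, $a\mapsto\Phi^{-1}\{P(\mathcal C_a)\}$ is concave. Along the given subsequence, (10) shows that $P(\mathcal C_a)\to P(M\le e^a)$ at every continuity point.

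Define the nondecreasing, right-continuous function
$$\psi(a)=\Phi^{-1}\{P(M\le e^a)\}\in[-\infty,\infty].$$
Passing to the limit at continuity points, and then using right-continuity, gives
$$\psi(wa+(1-w)b)\ge w\psi(a)+(1-w)\psi(b)\tag{11}$$
whenever $a<b$, $w\in(0,1)$ and $\psi(a)>-\infty$. Also, $EM\le1$ by Fatou's lemma.

If $\psi$ is nowhere finite, then $M$ is a constant in $[0,1]$, and the conclusion holds.

Suppose instead that $\psi(a_0)$ is finite. If $\psi(b)=\infty$ for some $b$, then (11) forces $\psi=\infty$ on $(a_0,b)$, contradicting right-continuity. Thus $\psi<\infty$ everywhere, and $\psi$ is concave. Since $M$ is finite, $\psi(a)\to\infty$ as $a\to\infty$. Concavity then forces $\psi(a)\to-\infty$ as $a\to-\infty$.

Consequently,
$$f(x)=\inf\{a:\psi(a)\ge x\}$$
is finite and nondecreasing. Its epigraph is the convex set $\{(x,a):x\le\psi(a)\}$, so $f$ is convex. Finally,
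$$P\{f(\xi)\le a\}=\Phi(\psi(a))=P(M\le e^a).\qquad∎$$

**Proof of Theorem 3:** By tightness and the Portmanteau theorem, it suffices for (a) to bound $P(M\ge y)$ for each subsequential limit $M$. The case $M=0$ is immediate. Otherwise, take $f$ from Theorem 2. If $\theta$ is a subgradient of $f$ at $x$, then
$$1\ge Ee^{f(\xi)}\ge Ee^{f(x)+\theta(\xi-x)}=\exp\Big\{f(x)-\frac{x^2}2+\frac{(\theta-x)^2}2\Big\}.\tag{12}$$
Hence $f(x)\le x^2/2$ for every $x$. By monotonicity, $f(x)\le0$ for $x\le0$. The event $f(\xi)\ge\log y$ therefore implies $\xi\ge\sqrt{2\log y}$, which proves (a).

For (b), apply Proposition 1 with $s=1/z$ and $\theta=\sqrt{2\log y}$. Choose a deterministic sequence of realizations of $S$ along which both of its conclusions hold. Then (C2) holds with $\delta=1/2$, and (C2′) holds because $\lambda_{\min}\ge1/z$. The limiting probability is
$$P(\theta\xi-\theta^2/2\ge\log y)=\bar\Phi(\theta).$$

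For (c), put $x=\sqrt{2\log y}$. Since $f$ is continuous and nondecreasing, $P(M\ge y)=\bar\Phi(x)$ implies $f(x)\ge x^2/2$. Both inequalities in (12) are then equalities, and $\theta=x$. Thus $f$ coincides with its supporting line, and $f(u)=xu-x^2/2$. ∎

**Proof of Theorem 4:** Put $M_D=\sup_{1/D\le c\le D}M(ct)$. Theorem 1 gives $E|M_D-M(t)|\to0$. By Theorem 3 and continuity of its bound in $y$,
$$EM_D\to1,\qquad \limsup_{p\to\infty}P(M_D\ge y)\le\bar\Phi\big(\sqrt{2\log y}\big).\tag{13}$$
On the event $\{t/D\le\hat t\le Dt\}$, identity (2) gives
$$\mathrm{FDP}(\hat t)\le M_D\,\widehat{\mathrm{FDP}}(\hat t).$$
The upper limit of the probability of the complementary event tends to zero as $D\to\infty$. Since $\mathrm{FDP}\le1$, both conclusions follow from (13). ∎

**Proof of Theorem 5:** Condition (C1) holds for $t=p_1/p$. Both procedures have $R(\hat t)=R$ almost surely, so $\widehat{\mathrm{FDP}}(\hat t)\le q$. The result for the step-up procedure follows from Theorem 4.

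For the step-down procedure, fix $A>1$, and put $r=\lceil Ap_1\rceil$ and $D=(A+1)/q$. If $p_1/A\le R\le r$, then $t/D\le\hat t\le Dt$, and $\mathrm{FDP}\le qM_D$.

If $R>r$, the procedure has passed step $r$. Hence
$$(1-1/A)\,r\le r-p_1\le V(qr/p)\le qrM_D .$$
Since $\mathrm{FDP}\le1$, the two cases together give
$$\mathrm{FDP}\le\frac A{A-1}\,qM_D\qquad\text{on }\{R\ge p_1/A\}.$$
Apply (13) and let $A\to\infty$, using $p_1/R=O_P(1)$. This proves both bounds.

For attainment, use the matrices from Theorem 3(b). Choose the signals so large that all $p_1$ non-null $P$-values are at most $q/p$ with probability tending to one. Then $R\ge p_1$ with probability tending to one.

Fix $y<y'<y''$ with $qy'<1$, and put $r^*=\lfloor p_1/(1-qy')\rfloor$. By Theorem 1 and $p_0/p\to1$, on $\{M(t)>y''\}$ and outside an event of vanishing probability,
$$R(qj/p)=p_1+V(qj/p)\ge p_1+qy'j\ge j\qquad\text{for all }p_1\le j\le r^* .$$
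On this event $R\ge r^*$, and therefore
$$\mathrm{FDP}\ge1-p_1/r^*\longrightarrow qy'>qy .$$
It follows that $\liminf P(\mathrm{FDP}>qy)\ge P(M>y'')$, where $M$ is the lognormal limit. Letting $y''\downarrow y$ completes the proof. ∎
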